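\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcounter{hypH}
\newenvironment{hypH}{\refstepcounter{hypH}\begin{itemize}
\item[{\bf H\arabic{hypH}}]}{\end{itemize}}

\newcommand{\1}{\mathbf{1}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\Yset}{\mathbb{Y}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmL}{\mathrm{L}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\mapS}{\bar{\mathrm{S}}}
\newcommand{\mapR}{\mathrm{R}}
\newcommand{\mapG}{\mathrm{G}}
\newcommand{\lyap}{\mathrm{V}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Staset}{\mathcal{L}}
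\newcommand{\F}{\mathcal{F}}
\newcommand{\side}{\mathsf{z}}
\newcommand{\Draw}{\mathsf{Draw}}
\newcommand{\norm}[2]{\left\| #1 \right\|_{#2}}

\begin{document}

\title{Minimax Rates for Particle Approximations of the Block Online
Expectation Maximization Algorithm under Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Block Online Expectation Maximization algorithm fits a hidden Markov model
in one scan of the data. Le Corff and Fort proved that its averaged particle
version converges at the rate $T^{-1/2}$ after $T$ observations when about
$\sqrt T$ particles are used. We determine how far their bounds can be improved
by algorithms which access an observation only through pointwise evaluations of
the likelihood and of the sufficient statistic. The transition kernel is
strongly mixing and the observations are geometrically $\beta$-mixing. As
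functions of the observation, the largest importance weight has $q$ moments and
the envelope of the statistic has $\bar p$ moments, with $q(1-2/\bar p)>1$.
With at most $N$ evaluations per observation, and $M$ on average, the minimax
root mean square error of the E-step on a block of length $\tau$ is of order
\[
(\tau M)^{-1/2}+\{N\min(N,\log 2\tau)\}^{-q(1-1/\bar p)}\;.
\]
It is attained by a forward only algorithm. For bounded statistics, a peak of
order $T^{1/(2q)}/\log T$ evaluations per observation is sufficient for the rate
$T^{-1/2}$ on the event of convergence to a stable point, and is necessary in
the worst case over the law of the observations. On average, one evaluation per
observation is enough.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The Block Online Expectation Maximization (BOEM) algorithm of \cite{boem}
performs maximum likelihood estimation in hidden Markov models (HMM) without
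storing the data. It computes one E-step on each block of observations and then
updates the parameter. In general state-spaces the E-step has to be
approximated. Le Corff and Fort \cite{pboem} use the forward particle smoother of
\cite{dds} for this purpose. Building on \cite{dubarry}, they prove that its
$\rmL_p$-error with $N$ particles on a block of length $\tau$ is at most
\begin{equation}
\label{eq:source}
C\left\{(\tau N)^{-1/2}+N^{-1}\right\}\;.
\end{equation}
The second term is a bias, which averaging does not remove. This is why the rate
$T^{-1/2}$ is obtained in \cite{pboem} with $N$ at least of order $\sqrt T$,
that is with $T^{3/2}$ evaluations of the likelihood in total. A distinctive
feature of that work is that the importance weights are not bounded uniformly in
the observation: their supremum over the state is a random variable, with a
finite number $q$ of moments.

Later work has lowered the cost or the bias of particle smoothers. The PaRIS
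algorithm \cite{paris} has a cost linear in $N$, and its bias is still of order
$1/N$. In \cite{ppg} it is combined with a particle Gibbs sampler, and the bias
decreases geometrically with the number of scans when this sampler is uniformly
ergodic. Coupled conditional particle filters \cite{jls,lsv} are unbiased, at
the price of an unbounded random number of scans. In independent latent models,
logarithmically many Markov chain steps per observation suffice if the ergodicity
is uniform in the observation, see \cite{mendes}. For a single target with
unbounded weights, \cite{djkw} shows that the independent Metropolis--Hastings
(IMH) chain can have a smaller bias than importance sampling, and gives a lower
bound for this chain. These results concern particular algorithms. We know of no
earlier lower bound for the E-step which holds for all algorithms with a given
number of particles, apart from the classical Monte Carlo rate.

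In this paper, we find the optimal form of \eqref{eq:source} under the moment
conditions of \cite{pboem}. Two budgets have to be distinguished: the largest
number $N$ of particles at which one observation is evaluated, and the mean
number $M$. If the sufficient statistic has $\bar p$ moments, the minimax error
is of order
\begin{equation}
\label{eq:rate}
\varepsilon(\tau,N,M)\eqdef\frac{1}{\sqrt{\tau M}}+\frac{1}{(N\ell)^{\gamma}}\;,
\qquad \ell\eqdef N\wedge\log_2(2\tau)\;,\quad
\gamma\eqdef q\left(1-\frac1{\bar p}\right)\;.
\end{equation}
The assumptions of \cite{pboem} give $\gamma>4$. Hence the number of particles
needed for the rate $T^{-1/2}$ falls from $T^{1/2}$ to less than $T^{1/8}$, and
the expected total number of evaluations falls from $T^{3/2}$ to $T$. On the
other hand, the peak cannot be made subpolynomial: for bounded statistics its
exact order is $T^{1/(2q)}/\log T$. The factor $\ell$ in \eqref{eq:rate} means
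that a long block helps to reduce the bias as well as the variance.

The lower bounds are worst case statements on algorithms which use the likelihood
as a black box. They do not apply to methods which exploit its analytic form, or
which simulate observations from the model. The algorithm that attains
\eqref{eq:rate} uses the mixing constants of the kernel and the exponents of the
moment conditions. Its constants are large, and we make no claim on its practical
efficiency.

Several ideas are borrowed. The logarithmic gain has the same origin as in the
estimation of unseen species \cite{valiant,wuyang}, and our lower bound adapts
the Chebyshev moment matching of Wu and Yang \cite{wuyang}. The upper bound uses
the backward coupling of IMH \cite{corcoran}, the form of its transition
probabilities found by Smith and Tierney \cite{smith} (see also \cite{wang}),
the recursive merging of intervals used in tree-based smoothers \cite{ding}, the
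exchange argument of van den Berg \cite{berg}, and randomized multilevel
estimators \cite{giles,rhee}. Polynomial acceleration has been applied to
Gaussian Gibbs samplers in \cite{fox}. Our key observation is that a
nondecreasing polynomial of the IMH kernel is again a Markov kernel, although
its coefficients have both signs. It can therefore be used at many time steps
at once.

Section~\ref{sec:algo} defines the class of algorithms and describes the new
approximation of the E-step. The upper and lower bounds are stated in
Section~\ref{sec:results}, first for one block and then for the parameter
estimates. They are proved in Section~\ref{sec:proofs}. Two lemmas on polynomials
are given in Appendix~\ref{app:poly}.

\section{Particle approximations of the E-step}
\label{sec:algo}
Section~\ref{sec:notation} introduces the model and Section~\ref{sec:budget} the
two budgets. The algorithm is built in Section~\ref{sec:forward}.

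\subsection{Notations and model}
\label{sec:notation}
Let $\Xset$ and $\Yset$ be Polish spaces, $\lambda$ a finite measure and $\chi$ a
probability on $\Xset$, and $\Theta$ a compact subset of a Euclidean space. A
model consists of transition densities $m_\theta(x,x')$ with respect to
$\lambda$, of positive likelihoods $g_\theta(x,y)$ which are $\lambda$-integrable
in $x$, and of a measurable statistic $S:\Xset^2\times\Yset\to\Rset^{d_S}$. The
observations $\bfY=\{\bfY_t\}_{t\in\Zset}$ need not be generated by the model.

Consider the block $\bfY_{1:\tau}$ and a parameter $\theta$. Set $\mu_0\eqdef\chi$
and let $\mu_s$ be the probability proportional to
$g_\theta(x,\bfY_s)\lambda(\rmd x)$, $1\le s\le\tau$. For an interval of integers
$I\subseteq[0,\tau]$, define the probability
\[
\Pi_I(\rmd x_I)\propto\prod_{s\in I}\mu_s(\rmd x_s)
\prod_{\{s-1,s\}\subseteq I}m_\theta(x_{s-1},x_s)\;.
\]
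With $h_t(x)\eqdef S(x_{t-1},x_t,\bfY_t)$, the E-step is the computation of
\[
\bar S_\tau(\theta,\bfY)\eqdef\frac1\tau\sum_{t=1}^\tau\Pi_{[0,\tau]}(h_t)\;.
\]
Fix a point $x_\circ\in\Xset$ and a positive probability density $\varrho$ with
respect to $\lambda$. We assume that one can sample from $\chi$ and $\varrho$,
and compute $\varrho$ and $m_\theta$.

\begin{hypH}\label{H:mix}
There are known constants $0<\sigma_-<\sigma_+$ such that
$\sigma_-\le m_\theta(x,x')\le\sigma_+$ for all $\theta,x,x'$. Set
$\rho\eqdef1-\sigma_-/\sigma_+$.
\end{hypH}

\subsection{Peak and mean numbers of particles}
\label{sec:budget}
An {\em evaluation} of $\bfY_t$ at a particle $x\in\Xset$ returns the functions
$\theta\mapsto g_\theta(x,\bfY_t)$ and $x'\mapsto S(x',x,\bfY_t)$. Let
$1\le M\le N$, with $N$ an integer. An {\em $(N,M)$-method} is a randomized
algorithm which accesses $\bfY_{1:\tau}$ only through evaluations and such that,
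for all values of the observations,
\begin{enumerate}[(i)]
\item no observation is evaluated at more than $N$ particles,
\item the expected total number of evaluations is at most $M\tau$.
\end{enumerate}
The algorithm knows $m_\theta$, $g_\theta$ and $S$, but not the law of $\bfY$. It
may choose the particles adaptively, return to past observations, and use any
amount of memory and computation. It is {\em forward only} if it never evaluates
$\bfY_t$ after $\bfY_{t+1}$ has been received.

The smoother of \cite{pboem} is an $(N,N)$-method when its instrumental kernels
and adjustment multipliers do not depend on the observations, as in the bootstrap
filter. So is PaRIS, and so are $k$ scans of a bootstrap particle Gibbs sampler
with $N/k$ particles.

\subsection{A forward only algorithm}
\label{sec:forward}
The construction has three steps. The first one estimates $\Pi_{[0,\tau]}(h_t)$
without bias from a few draws of the laws $\mu_s$, for $s$ close to $t$. The
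second one replaces these draws by weighted particles of bounded cost. The third
one allocates the budget.

\paragraph{Step 1: a local estimator.}
Let $\xi=\{\xi_{s,i};\,0\le s\le\tau,\,i\ge1\}$ be an array of points of $\Xset$.
The procedure $\Draw(I)$ is defined recursively. If $I=\{s\}$, it returns the
first entry of row $s$ which has not been read yet. Otherwise, $I$ is split into
consecutive intervals $I'$ and $I''$ whose sizes differ by at most one. The
outputs of $\Draw(I')$ and $\Draw(I'')$ are concatenated, and the result $x$ is
accepted with probability $m_\theta(x_{\max I'},x_{\min I''})/\sigma_+$. Both
calls are repeated until acceptance.

Fix $1\le t\le\tau$ and set $I_j\eqdef[t-2^j,t+2^j-1]\cap[0,\tau]$. Sample $J$
from the Poisson law of mean one, and define $Z_t(\xi)$ as follows.
\begin{enumerate}[(i)]
\item If $J=0$, set $X=\Draw(I_0)$ and $Z_t(\xi)\eqdef\rme\,h_t(X)$.
\item If $J=j\ge1$, set $X=\Draw(I_j)$ and then $X'=\Draw(I_{j-1})$. {\em Cut}
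each edge $\{s-1,s\}\subseteq I_{j-1}$, $s\ne t$, independently with probability
\[
\sigma_-^2\big/\{m_\theta(X_{s-1},X_s)\,m_\theta(X'_{s-1},X'_s)\}\;.
\]
The left side is {\em sealed} if $0\in I_{j-1}$ or if an edge with $s<t$ is cut.
The right side is sealed if $\tau\in I_{j-1}$ or if an edge with $s>t$ is cut.
Set $Z_t(\xi)\eqdef0$ if both sides are sealed, and
$Z_t(\xi)\eqdef\rme\,j!\,\{h_t(X)-h_t(X')\}$ otherwise.
\end{enumerate}
The auxiliary variables of $Z_t$ are $J$ and a sequence of uniform variables, used
in order for the acceptances and the cuts. The {\em rank} of the entry $e=(s,i)$
is $k(e)\eqdef i+|s-t|$. At most $2k-1$ entries have rank $k$.

\paragraph{Step 2: an extrapolated sampler.}
Let $\mu$ be one of the laws $\mu_s$ and let $w$ be its density with respect to the
proposal, which is $\varrho\,\rmd\lambda$ if $s\ge1$ and $\chi$ if $s=0$. Let
$\{\zeta_j\}_{j\ge1}$ be independent draws from the proposal and
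$\{U_j\}_{j\ge1}$ independent uniform variables on $(0,1)$. Set
$V_j\eqdef w(\zeta_j)/U_j$ and
\[
F_j(x)\eqdef\begin{cases}\zeta_j&\text{if }V_j>w(x)\;,\\ x&\text{otherwise,}\end{cases}
\qquad\quad X^{(k)}\eqdef F_1\circ\dots\circ F_k(x_\circ)\;.
\]
These are IMH chains started at different times in the past. They only require
$w$ up to a constant factor.

Let $0\le L\le n$ be integers and let $Q_L$ be the polynomial of
Lemma~\ref{lem:Q}. Define
\[
Q_{n,L}(z)\eqdef z^nQ_L\big(z^{\lfloor n/L\rfloor}\big)=\sum_{k=n}^{2n}\mathsf q_kz^k\;,
\qquad A\eqdef\sum_k|\mathsf q_k|\;,
\]
with $Q_{n,0}(z)\eqdef z^n$. Note that $\sum_k\mathsf q_k=1$. The
{\em $(n,L)$-sampler} returns a particle $\xi$ and a signed weight $\omega$. If all
the $X^{(k)}$ with $\mathsf q_k\neq0$ coincide, it returns this point with weight
$1$. Otherwise, it selects $k$ with probability $|\mathsf q_k|/A$ and returns
$X^{(k)}$ with weight $A\,\mathrm{sign}(\mathsf q_k)$. It uses at most $3n$
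evaluations, and returns $(x_\circ,1)$ when $n=0$.

\paragraph{Step 3: allocation of the budget.}
Given $n\ge1$ and $0\le L\le n$, set $n_k\eqdef\lfloor n/k^3\rfloor$ and
$L_k\eqdef\lfloor L/k^3\rfloor$. For each entry $e=(s,i)$, produce
$(\xi_e,\omega_e)$ with an independent $(n_{k(e)},L_{k(e)})$-sampler of $\mu_s$,
and set
\[
Z_t^{n,L}\eqdef Z_t(\xi)\prod_e\omega_e\;.
\]
All the entries of rank larger than $n^{1/3}$ are equal to $x_\circ$, with weight
$1$.

If $N<48$, the algorithm returns $0$. Otherwise, let $\bar l$ be the integer such
that $2^{\bar l}\le N/48<2^{\bar l+1}$, and let $L\eqdef\lfloor c_1\ell\rfloor$.
The constant $c_1\le1/96$ is fixed in Section~\ref{sec:proof:upper}. Define
\[
Z_{t,-1}\eqdef0\;,\qquad Z_{t,l}\eqdef Z_t^{2^l,0}\quad(0\le l<\bar l)\;,\qquad
Z_{t,\bar l}\eqdef Z_t^{2^{\bar l},L}\;.
\]
Let $\Delta_{t,l}\eqdef Z_{t,l}-Z_{t,l-1}$, where both terms are computed with the
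same variables $(\zeta_j,U_j)$ in each entry and the same auxiliary variables.
With $M_l\eqdef M2^{-l}(l+1)^{-2}/48$, the approximation of the E-step is
\begin{equation}
\label{eq:estimator}
\widetilde S\eqdef\frac1\tau\sum_{t=1}^\tau\sum_{l=0}^{\bar l}\frac1{M_l}
\sum_{i=1}^{\lceil M_l\rceil}B_{t,l}^i\,\Delta_{t,l}^i\;.
\end{equation}
Here the $\Delta_{t,l}^i$ are copies of $\Delta_{t,l}$, the $B_{t,l}^i$ are
Bernoulli variables of mean $M_l/\lceil M_l\rceil$, and all of them are independent
given $(\theta,\bfY)$. A copy is computed only if $B_{t,l}^i=1$.

\paragraph{Cost and implementation.}
The computation of $Z_t^{n,L}$ evaluates $\bfY_{t+j}$ at no more than
$\1_{j=0}+3\sum_{k>|j|}n_k$ particles. The sum of these numbers over $j\in\Zset$ is
at most $8n$, because $\sum_k(2k-1)k^{-3}<7/3$. For $\Delta_{t,l}$, it is at most
$12\cdot2^l$. Hence each observation is evaluated at most
$12\sum_l(M_l+1)2^l\le N$ times, and at most $12\sum_lM_l2^l\le M$ times in
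expectation. Thus \eqref{eq:estimator} is an $(N,M)$-method.

It is also forward only. Row $s$ of any array depends on the data only through
$\bfY_s$. When $\bfY_s$ is received, this row is filled for all the selected
copies. For the copies attached to $t=s$, the values $S(x,x',\bfY_s)$ are recorded
for the finitely many distinct points $x$ of row $s-1$ and $x'$ of row $s$. Then
$\bfY_s$ is discarded. A copy of level $l$ holds $O(2^{2l/3})$ values during
$O(2^{l/3})$ time steps, so that $O(N)$ values are stored at any time.

\section{Optimal rates of convergence}
\label{sec:results}

\subsection{Assumptions}
Define
\[
H(y)\eqdef\sup_{x,x'}|S(x,x',y)|\;,\qquad
W(y)\eqdef\sup_{\theta,x}\frac{g_\theta(x,y)}{\varrho(x)\int g_\theta(x',y)\lambda(\rmd x')}\ge1\;,
\]
and write $H_t\eqdef H(\bfY_t)$ and $W_t\eqdef W(\bfY_t)$. The algorithm does not
use these quantities.

\begin{hypH}\label{H:obs}
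$\bfY$ is stationary and its $\beta$-mixing coefficients $\beta(n)$ decrease
geometrically.
\end{hypH}
\begin{hypH}\label{H:mom}
\hspace{-0.15cm}-$(\bar p,q)$ \ $\norm{H_0}{\bar p}+\norm{W_0}{q}<\infty$.
\end{hypH}
We consider exponents such that
\begin{equation}
\label{eq:exponents}
2\le p<\bar p\le\infty\;,\qquad q<\infty\;,\qquad
\kappa\eqdef q\left(\frac1p-\frac1{\bar p}\right)>1-\frac1p\;.
\end{equation}
For $p=2$, the last condition reads $q(1-2/\bar p)>1$.

H\ref{H:mix} and H\ref{H:obs} correspond to A2 and A4(a) in \cite{pboem}, and the
bound on $H_0$ is A3. The bound on $W_0$ follows from A2, A6 and A7-$(q)$. Indeed,
if $\varrho$ is one of the instrumental kernels started at $x_\circ$, then
$W\le|\upsilon|_\infty\omega_+/(\sigma_-b_-)$ in the notation of that paper. The
value used there is $q=2\bar pp/(\bar p-p)$ with $p>2$, which gives $\kappa=2$ and
$\gamma>2p>4$.

\subsection{Minimax $\rmL_p$-error on one block}
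Theorem~\ref{th:upper} is to be compared with \cite[Proposition~4.1]{pboem}, that is
with \eqref{eq:source}. Recall that $\varepsilon$, $\ell$ and $\gamma$ are defined
in \eqref{eq:rate}.

\begin{theorem}
\label{th:upper}
Assume H\ref{H:mix}, H\ref{H:obs}, H\ref{H:mom}-$(\bar p,q)$ and
\eqref{eq:exponents}. Let $\theta$ be a $\Theta$-valued random variable such that
$(\theta,\bfY)$ is independent of the simulation variables. For all $\tau\ge1$ and
$1\le M\le N$, the forward only $(N,M)$-method of Section~\ref{sec:forward}
satisfies
\begin{align}
\big\|\widetilde S-\bar S_\tau(\theta,\bfY)\big\|_p&\le C\,\varepsilon(\tau,N,M)\;,
\label{eq:upper}\\
\big\|\E[\widetilde S\,|\,\theta,\bfY]-\bar S_\tau(\theta,\bfY)\big\|_1&\le C\,(N\ell)^{-\gamma}\;.
\label{eq:upper:bias}
\end{align}
The constant $C$ depends only on $p,\bar p,q,d_S$ and on the constants in the
assumptions.
\end{theorem}

No algorithm does better, even for independent observations and with an arbitrary
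number of scans.

\begin{theorem}
\label{th:lower}
Assume \eqref{eq:exponents}. There exist a model satisfying H\ref{H:mix} and a
constant $c>0$ with the following property. For all $\tau\ge1$, all $1\le M\le N$
and every $(N,M)$-method $\widehat S$, there is an i.i.d.\ sequence $\bfY$ such
that $\norm{H_0}{\bar p}\le1$, $\norm{W_0}{q}\le65$ and
\[
\PP\left(\big|\widehat S-\bar S_\tau(\theta,\bfY)\big|\ge c\,\varepsilon(\tau,N,M)\right)\ge\frac14\;.
\]
\end{theorem}

\subsection{Number of particles for the rate $T^{-1/2}$}
We now turn to the estimation of the parameter.

\begin{hypH}\label{H:exp}
\begin{enumerate}[(a)]
\item The $g_\theta(x,\cdot)$ are probability densities with respect to a
$\sigma$-finite measure $\nu$, and there are continuous functions
$\phi,\psi,S,S_0$ such that
\[
\log m_\theta(x,x')+\log g_\theta(x',y)=\phi(\theta)+\langle S(x,x',y),\psi(\theta)\rangle+S_0(x,x',y)\;.
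\]
\item On an open set $\Sset$ containing the convex hull of the range of $S$, the map
$\bar\theta(s)\eqdef\mathrm{argmax}_\theta\{\phi(\theta)+\langle s,\psi(\theta)\rangle\}$
is well defined and continuous.
\item $\sup_{x,x'}|S_0(x,x',\bfY_0)|$ has a moment of order larger than $2$, and
$\sup_\theta|\log\int g_\theta(x,\bfY_0)\lambda(\rmd x)|$ is integrable.
\end{enumerate}
\end{hypH}
\begin{hypH}\label{H:block}
The block sizes are $\tau_n=\lfloor cn^a\rfloor\ge1$, with $c>0$ and $a>1$. Set
$T_n\eqdef\tau_1+\dots+\tau_n$.
\end{hypH}
These are the conditions A1, A4(b) and A5 of \cite{pboem} for the statistic
$(S,S_0)$. We keep $S_0$ apart because it has no effect on the M-step and need not
be computed. The measure $\nu$ is not available to the algorithms, and the EM
algorithm makes no use of it.

Given $\theta_{n-1}$, let $\widetilde S_n$ be the approximation
\eqref{eq:estimator} computed on the $n$-th block, with $p=2$ and budgets
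$(N_n,M_n)$. The BOEM sequence and its averaged version are
\begin{equation}
\label{eq:boem}
\theta_n\eqdef\bar\theta(\widetilde S_n)\;,\qquad
\widetilde\theta_n\eqdef\bar\theta\Big(\frac1{T_n}\sum_{j=1}^n\tau_j\widetilde S_j\Big)\;.
\end{equation}
Since the weights are signed, the argument of $\bar\theta$ may fall outside
$\Sset$. The previous estimate is then kept.

We use two results of \cite[Theorem~4.1 and Proposition~4.2]{boem}, which hold under
H\ref{H:mix}--H\ref{H:exp} with $\bar p>2$. First, $\bar S_\tau(\theta,\bfY)$
converges almost surely to a deterministic limit $\mapS(\theta)$, which is
continuous in $\theta$. Set $\mapR\eqdef\bar\theta\circ\mapS$ and
$\Staset\eqdef\{\theta;\,\mapR(\theta)=\theta\}$. Second, the exponential $\lyap$
of the limiting normalized log-likelihood is continuous, and
$\lyap\circ\mapR>\lyap$ outside $\Staset$.

We call $\theta_\star\in\Staset$ {\em stable} if $\bar\theta$ and
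$\mapG\eqdef\mapS\circ\bar\theta$ are twice continuously differentiable near
$s_\star\eqdef\mapS(\theta_\star)$, and if $\nabla\mapG(s_\star)$ has spectral radius
less than one. As in \cite{pboem}, $O_{\rmL_r}(u_n)O_{\mathrm{a.s}}(1)$ denotes the
product of a sequence whose $\rmL_r$-norm is $O(u_n)$ and of an almost surely
bounded sequence. Such a product, divided by $u_n$, is bounded in probability.

\begin{theorem}
\label{th:boem}
Assume H\ref{H:mix}--H\ref{H:block} with $q(1-2/\bar p)>1$. Let $M_n=1$ and, for some
$c>0$,
\[
N_n\ge c\,T_n^{1/(2\gamma)}\big/\log(2T_n)\;.
\]
\begin{enumerate}[(i)]
\item If $\lyap(\Staset)$ has an empty interior then, almost surely,
$\lyap(\theta_n)$ converges and the distance from $\theta_n$ to $\Staset$ tends to
zero.
\item If $\theta_\star\in\Staset$ is stable, then
\begin{align*}
(\theta_n-\theta_\star)\1_{\lim_k\theta_k=\theta_\star}&=O_{\rmL_2}\big(\tau_n^{-1/2}\big)O_{\mathrm{a.s}}(1)\;,\\
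(\widetilde\theta_n-\theta_\star)\1_{\lim_k\theta_k=\theta_\star}&=O_{\rmL_1}\big(T_n^{-1/2}\big)O_{\mathrm{a.s}}(1)\;.
\end{align*}
\end{enumerate}
\end{theorem}

These are the rates of \cite[Theorem~4.4]{pboem}, where they are stated with
$\rmL_{p/2}$-norms. When $S$ is bounded, $\gamma=q$ and the growth of $N_n$ cannot be
reduced. In the next theorem the law of the observations does not depend on $T$.

\begin{theorem}
\label{th:param:lower}
Let $q>1$. There is a model with $\Theta=[-1/2,1/2]$ and $|S|=1$ which has the
following property. For $T$ in an infinite set of integers, let $\widehat\theta_T$
be any estimator which accesses $\bfY_{1:T}$ through at most $N(T)$ evaluations of
each observation. Assume that
\[
\liminf_T\ N(T)\,T^{-1/(2q)}\log T=0\;.
\]
Then there exist an i.i.d.\ sequence $\bfY$ and a measure $\nu$ such that
\begin{enumerate}[(i)]
\item H\ref{H:mix}, H\ref{H:obs}, H\ref{H:mom}-$(\infty,q)$ and H\ref{H:exp} hold,
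and $\Staset$ consists of one stable point $\theta_\star$;
\item $\bfY$ is the observation process of the HMM with parameter $\theta_\star$;
\item $\sqrt T(\widehat\theta_T-\theta_\star)$ is not bounded in probability.
\end{enumerate}
\end{theorem}

In this example the envelope of $S_0$ has moments of all orders and $W$ is the ratio
$\omega_+/b_-$ of the bootstrap filter, so that the moment conditions A3 and
A7-$(q)$ of \cite{pboem} hold as stated there. For finite $\bar p$, the rate of the
E-step is settled by Theorems~\ref{th:upper} and~\ref{th:lower}, but we only locate
the optimal exponent for the parameter between $1/(2q)$ and $1/(2\gamma)$.

\section{Proofs}
\label{sec:proofs}
The constant $C$ may change from line to line. In
Lemmas~\ref{lem:local}--\ref{lem:capped}, $\theta$ and $\bfY$ are fixed and
expectations are taken over the simulation variables.

\subsection{The local estimator}
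\begin{lemma}
\label{lem:local}
Assume H\ref{H:mix}.
\begin{enumerate}[(i)]
\item For all $r\ge1$ and $b>0$, there is a constant $C=C(r,b,\rho)$ such that, for
all deterministic arrays $\xi$ and $\xi'$ and with common auxiliary variables,
\[
\E|Z_t(\xi)|^r\le CH_t^r\;,\qquad
\E|Z_t(\xi)-Z_t(\xi')|^r\le CH_t^r\sum_ek(e)^{-b}\1_{\xi_e\ne\xi'_e}\;.
\]
\item If the entries are independent and $\xi_{s,i}\sim\mu_s$, then
$\E Z_t(\xi)=\Pi_{[0,\tau]}(h_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Proof of (i).} Let $d_j$ be the supremum, over all arrays, all rows and all
$I$ of size at most $2^j$, of the $\rmL_r$-norm of the number of entries of this row
read by $\Draw(I)$. The $i$-th attempt of $\Draw(I)$ takes place with probability at
most $\rho^{i-1}$. This event is decided before the attempt starts, and only one of
the two recursive calls reads the given row. Hence $d_0=1$ and
$d_j\le d_{j-1}\sum_{i\ge1}\rho^{(i-1)/r}$, so that $d_j\le C^j$. In particular the
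procedure terminates.

Let $D$ be the largest rank read by $Z_t(\xi)$. Given $J=j$, at most $2^{j+1}$ rows
are read, all within distance $2^j$ of $t$, and the $\rmL_r$-norm of $D$ is at most
$C^{j+1}$. Since $J$ has exponential moments of all orders, every moment of $D$ is
bounded uniformly in $\xi$.

Each edge is cut with probability at least $(1-\rho)^2$. Set
$\bar\rho\eqdef1-(1-\rho)^2$. A side of $I_{j-1}$ which does not reach the end of the
block has $2^{j-1}-1$ edges. Therefore
\[
\E|Z_t(\xi)|^r\le CH_t^r\Big(1+\sum_{j\ge1}(j!)^{r-1}\bar\rho^{\,2^{j-1}-1}\Big)\le CH_t^r\;.
\]
If $k$ is the smallest rank at which $\xi$ and $\xi'$ differ, the two computations
coincide on $\{D<k\}$. The second bound follows from the Cauchy--Schwarz inequality
and from $\PP(D\ge k)\le Ck^{-2b}$.

{\em Proof of (ii).} At any stage, the unread entries are independent of the past and
keep their laws. By induction on the size of $I$, $\Draw(I)$ is an exact rejection
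sampler of $\Pi_I$ and successive calls are independent. Given $J=j\ge1$, we thus
have $(X,X')\sim\Pi_{I_j}\otimes\Pi_{I_{j-1}}$.

Fix a set of cut edges for which both sides are sealed. Let $K$ be the component of
$\{t-1,t\}$ in $I_{j-1}$ after these edges are removed. On the event that exactly
these edges are cut, the density of $(X,X')$ with respect to the product of the
$\mu_s$ is proportional to a product of one factor per edge of $I_j$. A cut edge
contributes the constant $\sigma_-^2$. Any other edge of $I_{j-1}$ contributes a
factor which is symmetric in $X$ and $X'$. The remaining edges do not meet $K$,
because both sides are sealed. The exchange of $X_K$ and $X'_K$ therefore preserves
this density, and it changes the sign of $h_t(X)-h_t(X')$. Hence this difference has
zero expectation on the event that both sides are sealed, and
\[
\E\left[Z_t(\xi)\1_{J=j}\right]=\Pi_{I_j}(h_t)-\Pi_{I_{j-1}}(h_t)\;.
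\]
The term $J=0$ contributes $\Pi_{I_0}(h_t)$, and $I_j=[0,\tau]$ for large $j$.
\end{proof}

\subsection{The extrapolated sampler}
\begin{lemma}
\label{lem:sampler}
Assume that $w\le W<\infty$. Then $X^{(k)}$ is almost surely equal, for all large
$k$, to a variable $\xi^\infty$ with law $\mu$. The output $(\xi,\omega)$ of the
$(n,L)$-sampler has the following properties, where $C$ depends only on $q$.
\begin{enumerate}[(i)]
\item $|\omega|\le12^L$, and $\omega=1$ if $L=0$.
\item $\PP\big((\xi,\omega)\ne(\xi^\infty,1)\big)\le C\{W/(n+1)\}^q$.
\item The measure $\widetilde\mu(f)\eqdef\E[\omega f(\xi)]$ is a probability, and
\[
\norm{\widetilde\mu-\mu}{\mathrm{TV}}\le C\left(\frac{W}{(n+1)(L+1)}\right)^q\;.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The pair $(\zeta_j,V_j)$ has law $\1_{w(x)\le v}\,\mu(\rmd x)\,v^{-2}\rmd v$. The
distribution function $\Phi$ of $V_j$ is thus continuous, with $\Phi(W)=1-1/W$. Let
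$\mu_{[v]}$ be the Dirac mass at $x_\circ$ if $v\le w(x_\circ)$, and
$\mu(\cdot\,|\,w\le v)$ otherwise. We claim that, for $k\ge1$,
\begin{equation}
\label{eq:mixture}
\PP(X^{(k)}\in\cdot)=\int\mu_{[v]}\;\rmd\{\Phi(v)^k\}\;.
\end{equation}
This is a form of the formula of \cite{smith}. To prove it, condition on the index
$j$ and the value $v$ of the maximum of $V_1,\dots,V_k$. If $v\le w(x_\circ)$, no
proposal is accepted. Otherwise $F_j$ accepts its proposal, because its argument is
$x_\circ$ or some $\zeta_i$ with $w(\zeta_i)\le V_i<v$, and $\zeta_j$ has conditional
law $\mu(\cdot\,|\,w\le v)$. The maps applied afterwards are independent and
conditioned on $V_i<v$. Each of them moves $x$ to a proposal in $\rmd x'$ with
probability
\[
\frac1{\Phi(v)}\left(\frac1{w(x)\vee w(x')}-\frac1v\right)_+\mu(\rmd x')\;,
\]
and is thus reversible with respect to $\mu(\cdot\,|\,w\le v)$. This proves
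\eqref{eq:mixture}.

Set $r\eqdef1/W$. The map $F_j$ is constant when $V_j>W$, which has probability $r$.
If this occurs for some $j\le n$, then $X^{(k)}=\xi^\infty$ for all $k\ge n$. Since
$(1-r)^n\le C\{(n+1)r\}^{-q}$, this gives (ii). Since $\mu_{[v]}=\mu$ for $v>W$,
letting $k\to\infty$ in \eqref{eq:mixture} shows that $\xi^\infty\sim\mu$. Property
(i) follows from Lemma~\ref{lem:Q}.

Property (iii) is obvious for $n=0$. For $n\ge1$, by \eqref{eq:mixture},
\[
\widetilde\mu=\sum_k\mathsf q_k\,\PP(X^{(k)}\in\cdot)=\int\mu_{[v]}\;\rmd\{Q_{n,L}(\Phi(v))\}\;.
\]
The polynomial $Q_{n,L}$ is nondecreasing from $0$ to $1$ on $[0,1]$. Hence
$\widetilde\mu$ is a probability, at distance at most $Q_{n,L}(1-r)$ from $\mu$. This
settles the case $L=0$. If $L\ge1$, set $d\eqdef\lfloor n/L\rfloor\ge n/(2L)$ and
$u\eqdef1-(1-r)^d$. As $(1-r)^d\le1/(1+dr)$,
\[
\frac1u\le1+\frac1{dr}\le\frac{2L(1+nr)}{nr}\;.
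\]
By Lemma~\ref{lem:Q},
\[
Q_{n,L}(1-r)\le C\rme^{-nr}(L^2u)^{-q}\le C\rme^{-nr}(1+nr)^q(nLr)^{-q}\le C(nLr)^{-q}\;.\qedhere
\]
\end{proof}

Let $Z_t^\infty$ be the value of $Z_t$ on the array of the limits $\xi^\infty_e$. For
$\Lambda>0$, define
\[
K_t(\Lambda)\eqdef\sum_{j\in\Zset}(1+|j|)^{-3}\left(1\wedge\frac{W_{t+j}}{\Lambda}\right)^q\;.
\]

\begin{lemma}
\label{lem:capped}
Assume H\ref{H:mix} and that the $W_s$ are finite. For $n\ge1$ and $0\le L\le n$,
\begin{align}
\big|\E Z_t^{n,L}-\Pi_{[0,\tau]}(h_t)\big|&\le CH_t\,K_t\big(n(L+1)\big)\;,\label{eq:capped:bias}\\
\E\big|Z_t^{n,L}-Z_t^\infty\big|^p&\le C\rme^{7pL}H_t^p\,K_t(n)\;.\label{eq:capped:mom}
\end{align}
\end{lemma}

\begin{proof}
In row $s$ we have $w\le W_s$. This includes $s=0$, where $w=1$. By independence,
$\E Z_t^{n,L}$ is the expectation of $Z_t$ on an array of independent entries with
laws $\widetilde\mu_e$. These laws are probabilities, so that each entry can be
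maximally coupled with a draw from $\mu_s$. Since $(n_k+1)(L_k+1)\ge n(L+1)k^{-6}$,
the coupling of an entry of rank $k$ fails with probability at most
\[
Ck^{6q}\left(1\wedge\frac{W_s}{n(L+1)}\right)^q\;.
\]
Apply Lemma~\ref{lem:local} with $r=1$ and $b=6q+4$, and use
$\sum_{i\ge1}(i+|j|)^{-4}\le C(1+|j|)^{-3}$. This gives \eqref{eq:capped:bias}.

Set $\Omega\eqdef\prod_e\omega_e$, so that $|\Omega|\le12^{7L/3}\le\rme^{6L}$, and
write
\[
|Z_t^{n,L}-Z_t^\infty|\le|\Omega-1|\,|Z_t(\xi)|+|Z_t(\xi)-Z_t(\xi^\infty)|\;.
\]
If $\Omega\ne1$, then $\omega_e\ne1$ for an entry with $k(e)^3\le L$, and such an entry
satisfies $1\le C\rme^Lk(e)^{-b}$. We condition on the samplers and apply
Lemma~\ref{lem:local}(i) to obtain
\[
\E|Z_t^{n,L}-Z_t^\infty|^p\le C\rme^{7pL}H_t^p\sum_ek(e)^{-b}\,
\PP\big((\xi_e,\omega_e)\ne(\xi_e^\infty,1)\big)\;.
\]
By Lemma~\ref{lem:sampler}(ii), the last probability is at most
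$Ck(e)^{3q}(1\wedge W_s/n)^q$ in row $s$. This gives \eqref{eq:capped:mom}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}
\label{sec:proof:upper}
We use the following standard consequence of H\ref{H:obs}. If $2\le p<p'$ and
$f_t=f(\bfY_{t-j:t+j})$ with $j\ge0$, then
\begin{equation}
\label{eq:mixing}
\Big\|\sum_{t=1}^\tau(f_t-\E f_t)\Big\|_p\le C(1+j)\sqrt\tau\,\norm{f_0}{p'}\;.
\end{equation}
Indeed, let $\E_s$ be the conditional expectation given $\{\bfY_u\}_{u\le s}$. By
\cite[Theorem~14.2]{davidson},
$\norm{\E_{t-j-k}f_t-\E f_t}{p}\le C\beta(k)^{1/p-1/p'}\norm{f_0}{p'}$. It remains to
write $f_t-\E f_t=\sum_{k\ge0}(\E_{t+j-k}f_t-\E_{t+j-k-1}f_t)$ and to apply
Burkholder's inequality for each $k$.

By H\"older's inequality, for $1\le r<\bar p$ and all $s,t$,
\begin{equation}
\label{eq:holder}
\E\left[H_t^r\left(1\wedge W_s/\Lambda\right)^q\right]
\le\norm{H_0}{\bar p}^r\left(\E\left[(1\wedge W_0/\Lambda)^q\right]\right)^{1-r/\bar p}
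\le C\Lambda^{-q(1-r/\bar p)}\;.
\end{equation}
If $N<48$, then $(N\ell)^{-\gamma}\ge48^{-2\gamma}$ and the error is at most
$\norm{H_0}{p}$. We now assume that $N\ge48$.

{\em Bias.} Set $\Lambda\eqdef2^{\bar l}(L+1)\ge c_1N\ell/96$. The conditional
expectations of the levels in \eqref{eq:estimator} form a telescoping sum. By
\eqref{eq:capped:bias},
\[
\big|\E[\widetilde S\,|\,\theta,\bfY]-\bar S_\tau(\theta,\bfY)\big|\le\frac C\tau\sum_{t=1}^\tau H_tK_t(\Lambda)\;.
\]
The right-hand side does not depend on $\theta$. By \eqref{eq:holder}, its mean is at
most $C\Lambda^{-\gamma}$, which proves \eqref{eq:upper:bias}. Since $\kappa>1/2$, there
is $p'\in(p,\bar p)$ with $q(1/p'-1/\bar p)\ge1/2$. By \eqref{eq:holder} with $r=p'$,
the $\rmL_{p'}$-norm of $H_t(1\wedge W_{t+j}/\Lambda)^q$ is at most $C\Lambda^{-1/2}$.
We apply \eqref{eq:mixing} to each term of the series defining $K_t$. The
$\rmL_p$-norm of the bias is then at most
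$C\Lambda^{-\gamma}+C(\tau\Lambda)^{-1/2}\le C\varepsilon(\tau,N,M)$.

{\em Fluctuations.} By \eqref{eq:capped:mom}, \eqref{eq:holder} and
Lemma~\ref{lem:local}(i),
\[
\norm{\Delta_{t,l}}{p}\le C2^{-\kappa l}\quad(l<\bar l)\;,\qquad
\norm{\Delta_{t,\bar l}}{p}\le C\rme^{7L}2^{-\kappa\bar l}\;.
\]
Given $(\theta,\bfY)$, level $l$ of \eqref{eq:estimator} is a sum of
$\tau\lceil M_l\rceil$ independent terms. By Burkholder's inequality, its deviation
from its conditional mean has an $\rmL_p$-norm at most
\[
\frac{C\sqrt{\tau\lceil M_l\rceil}}{\tau M_l}\left(\frac{M_l}{\lceil M_l\rceil}\right)^{1/p}
\max_t\norm{\Delta_{t,l}}{p}
\le\frac{C\{2^l(l+1)^2\}^{1-1/p}}{\sqrt{\tau M}}\max_t\norm{\Delta_{t,l}}{p}\;.
\]
The last inequality is checked separately for $M_l\ge1$ and $M_l<1$, using $p\ge2$ and
$M\ge1$. Set $\eta\eqdef(\kappa-1+1/p)/2>0$. Summing over $l$ yields
\[
\big\|\widetilde S-\E[\widetilde S\,|\,\theta,\bfY]\big\|_p\le\frac C{\sqrt{\tau M}}\left(1+\rme^{7L}N^{-\eta}\right)\;.
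\]
Let $\epsilon\eqdef1/(2+4\gamma/\eta)$ and $c_1\eqdef\epsilon/96$, so that
$\rme^{7L}\le(2\tau)^\epsilon$. If $N^\eta\ge\tau^\epsilon$, the bound is
$C(\tau M)^{-1/2}$. Otherwise,
$(N\ell)^\gamma\le N^{2\gamma}\le\tau^{2\gamma\epsilon/\eta}=\tau^{1/2-\epsilon}$, and
the bound is at most $C\tau^{\epsilon-1/2}\le C(N\ell)^{-\gamma}$. This proves
\eqref{eq:upper}. \qed

\subsection{Two laws which cannot be distinguished with $N$ particles}
\label{sec:pair}
Let $\Xset=\{-1,1\}\times\{0,1\}^{\mathbb N}$, let $\lambda$ be the uniform probability
and take $\varrho=1$. The first coordinate $\side(x)$ is called the side of $x$. If $K$
is a power of two, the first $\log_2K$ binary coordinates divide each side into $K$
cells. A positive continuous function $y$ on $\Xset$ is viewed as a likelihood: an
evaluation at $x$ returns $y(x)$. Set
\[
W(y)=\frac{\max y}{\lambda(y)}\;,\qquad\alpha(y)\eqdef\frac{\lambda(\side y)}{\lambda(y)}\in(-1,1)\;,\qquad
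\varphi_\theta(\alpha)\eqdef\frac{\alpha}{1+\theta\alpha}\;.
\]
A law on such functions is called {\em invariant} if it is preserved when any set of
binary coordinates is flipped.

\begin{lemma}
\label{lem:pair}
Let $N,\tau\ge1$, $L\eqdef N\wedge\lceil\log_2(4\tau)\rceil$ and $r\eqdef1/(48NL)$.
There are two finitely supported invariant laws $P_+$ and $P_-$ such that
\begin{enumerate}[(i)]
\item $W(y)\le64/r$ and $|\log y|\le2\log(16/r)$ on their supports;
\item $\E_+[\varphi_\theta(\alpha)]-\E_-[\varphi_\theta(\alpha)]\ge1/2$ for all
$|\theta|\le1/2$;
\item if an algorithm evaluates each of $\tau$ i.i.d.\ observations at no more than
$N$ particles, the laws of its output under $P_+$ and $P_-$ are at total variation
distance at most $1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_0,\dots,r_L\in[r,4L^2r]$ and $\pi_0,\dots,\pi_L$ be given by
Lemma~\ref{lem:moments}, and note that $4L^2r=L/(12N)<1$. Let $K$ be the power of two
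such that $8\le Kr<16$. Under $P_\pm$, select an index $i$ with probability $|\pi_i|$
and set $z\eqdef\pm\mathrm{sign}(\pi_i)$. Keep each of the $K$ cells of side $z$
independently with probability $r_i$. Let $E$ be the union of the $B$ cells which are
kept, and set $y\eqdef K^{-2}+\1_E$.

We have $W(y)=1$ if $B=0$ and $W(y)\le4K$ otherwise. Moreover $K^{-2}\le y\le2$. This
gives (i).

Next, $\alpha(y)=zB/(B+2/K)$, so that $\E_\pm|\alpha-z|\le\rme^{-8}+2/K\le1/48$. The
function $\varphi_\theta$ is $4$-Lipschitz on $[-1,1]$, and
\[
\E_+[\varphi_\theta(z)]-\E_-[\varphi_\theta(z)]=\frac2{1-\theta^2}\sum_i\pi_i\ge\frac23\;.
\]
Since $2/3-8/48=1/2$, this gives (ii).

Given $(i,z)$, the cells of each side are i.i.d. We may therefore draw in advance, for
each observation, two words in $\{0,1\}^N$, one for each side. The $j$-th new cell
examined on a side is then answered with the $j$-th letter of the corresponding word.
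The output is a randomized function of these $\tau$ pairs of words, and it is enough to
show that the two laws of one pair are at distance at most $1/(4\tau)$.

One of the two words is null, and the pair $(0,0)$ has the same probability under both
laws. For a word $\mathsf w$ with $j\ge1$ ones, the probabilities of $(\mathsf w,0)$
differ by $\sum_i\pi_ir_i^j(1-r_i)^{N-j}$, and those of $(0,\mathsf w)$ by the opposite
amount. Expand $(1-r_i)^{N-j}$. The powers $r_i^k$ with $1\le k\le L$ do not
contribute, and $\sum_j\binom Nj\binom{N-j}{k-j}\le\binom Nk2^k$. The distance is thus
\[
\sum_{j=1}^N\binom Nj\Big|\sum_i\pi_ir_i^j(1-r_i)^{N-j}\Big|
\le\sum_{k=L+1}^N\binom Nk\left(\frac{L}{6N}\right)^k\le\sum_{k=L+1}^N\left(\frac{\rme}{6}\right)^k\;.
\]
This sum is empty if $L=N$, and is at most $2^{-L}\le1/(4\tau)$ otherwise.
\end{proof}

Property (iii) extends to the mixtures $(1-\delta)P+\delta P_\pm$, for any $P$ and
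$\delta$, since an algorithm can simulate the mixing. For the same reason, a fixed
function can be attached to the draws from $P_\pm$. We also use Le Cam's two point
bound: if two laws are at distance at most $1/4$ and two numbers differ by at least
$2d$, the probabilities that an estimator misses its target by at least $d$ add up to
at least $3/4$.

\subsection{Proof of Theorem~\ref{th:lower}}
We keep the space of Section~\ref{sec:pair}. An observation is a pair $y=(y',y'')$ of
continuous functions on $\Xset$, with $y'>0$. Set $m_\theta=1$, $g_\theta(x,y)=y'(x)$
and $S(x,x',y)=y''(x')$. Then
\[
\bar S_\tau=\frac1\tau\sum_{t=1}^\tau\frac{\lambda(\bfY_t'\bfY_t'')}{\lambda(\bfY_t')}\;.
\]

{\em The term $(\tau M)^{-1/2}$.} This is the classical argument for Monte Carlo
integration, see \cite{novak}. Let $\epsilon\eqdef(24\tau M)^{-1/2}$. Take $y'=1$, and
let $y''$ have independent values in $\{-1,1\}$ on $2K$ cells, with mean $\epsilon$
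under the first law and $-\epsilon$ under the second one. Each new cell examined adds at
most $3\epsilon^2$ to the Kullback--Leibler divergence between the two laws of the
answers. By the chain rule, this divergence is at most $3\epsilon^2M\tau=1/8$. By
Pinsker's inequality, the total variation distance is at most $1/4$. Under one of the
laws, $|\widehat S-\E\bar S_\tau|\ge\epsilon$ with probability at least $3/8$. For large
$K$, $|\bar S_\tau-\E\bar S_\tau|\le\epsilon/2$ with probability at least $7/8$. Hence
$|\widehat S-\bar S_\tau|\ge\epsilon/2$ with probability at least $1/4$.

{\em The term $(N\ell)^{-\gamma}$.} Let $L$, $r$ and $P_\pm$ be given by
Lemma~\ref{lem:pair}. Since $L\le3\ell$, we have $r^\gamma\ge(144N\ell)^{-\gamma}$. Set
$\delta\eqdef r^q$. If $\tau\delta<512$, then
\[
r^\gamma=\delta^{1/2}\,r^{q(1/2-1/\bar p)}\le\{512/(\tau N)\}^{1/2}\;,
\]
because $q(1/2-1/\bar p)\ge\kappa>1/2$, and the first part of the proof is enough.

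Assume that $\tau\delta\ge512$. With probability $1-\delta$, take $y=(1,0)$. With
probability $\delta$, take $y'\sim P_\pm$ and $y''=\delta^{-1/\bar p}\side$. Then
$\norm{H_0}{\bar p}\le1$ and $\norm{W_0}{q}\le65$. By Lemma~\ref{lem:pair}(ii) with
$\theta=0$, the two values of $\E\bar S_\tau$ differ by at least $r^\gamma/2$. By
Lemma~\ref{lem:pair}(iii), under one of the laws,
$|\widehat S-\E\bar S_\tau|\ge r^\gamma/4$ with probability at least $3/8$. The variance
of $\bar S_\tau$ is at most $r^{2\gamma}/(\tau\delta)$, so that
$|\bar S_\tau-\E\bar S_\tau|\le r^\gamma/8$ with probability at least $7/8$. Hence
$|\widehat S-\bar S_\tau|\ge r^\gamma/8$ with probability at least $1/4$. The theorem
follows by using the larger of the two lower bounds. \qed

\subsection{Proof of Theorem~\ref{th:boem}}
Let $\F_n$ be generated by $\{\bfY_t\}_{t\le T_n}$ and by the simulation variables of
the first $n$ blocks. Set $e_n\eqdef\widetilde S_n-\mapS(\theta_{n-1})$.

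\begin{lemma}
\label{lem:noise}
Under the assumptions of Theorem~\ref{th:boem},
\[
\norm{e_n}{2}\le C\tau_n^{-1/2}\;,\qquad\norm{\E[e_n|\F_{n-1}]}{1}\le CT_n^{-1/2}\;.
\]
\end{lemma}

\begin{proof}
On the $n$-th block, $\ell$ is at least of order $\log(2T_n)$, so that
$(N_n\ell)^{-\gamma}\le CT_n^{-1/2}$. By Theorem~\ref{th:upper}, both bounds hold for
the difference between $\widetilde S_n$ and the exact E-step. It remains to study the
exact E-step. For $u<v$, let $D_{u,v}(\theta)$ be $(v-u)$ times the difference between
the E-step on $\bfY_{u+1:v}$ and $\mapS(\theta)$.

Under H\ref{H:mix}, the smoothing distributions forget both ends of the interval, see
\cite[Section~4.3]{cmr}. Namely, there is a stationary sequence $\mathsf S_t(\theta)$,
with mean $\mapS(\theta)$, which differs by at most $CH_t(\rho^{t-u}+\rho^{v-t})$ from
the smoothed expectation of $h_t$ given $\bfY_{u+1:v}$. This holds uniformly in
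$\theta$ and in the initial law. Hence
\begin{equation}
\label{eq:edge}
\Big\|\sup_\theta\Big|D_{u,v}(\theta)-\sum_{t=u+1}^v\{\mathsf S_t(\theta)-\mapS(\theta)\}\Big|\Big\|_2\le C\;.
\end{equation}
Moreover, $\mathsf S_t(\theta)$ is a sum over $j\ge0$ of functions of $\bfY_{t-j:t+j}$
bounded by $CH_t\rho^j$. By \eqref{eq:mixing} and \eqref{eq:edge}, for deterministic
$\theta$,
\begin{equation}
\label{eq:fixed}
\norm{D_{u,v}(\theta)}{2}\le C\sqrt{v-u}\;,\qquad|\E D_{u,v}(\theta)|\le C\;.
\end{equation}

Take $u=T_{n-1}$, $v=T_n$ and $k=\lceil C'\log(2\tau_n)\rceil$, with $C'$ so large that
$\tau_n\beta(k)^{1/2-1/\bar p}$ is bounded. We may assume that $k<\tau_n$. By
\eqref{eq:edge}, replacing $D_{u,v}(\theta_{n-1})$ by $D_{u+k,v}(\theta_{n-1})$ costs at
most $Ck$ in $\rmL_2$. By Berbee's lemma \cite{berbee}, there is a copy of
$\bfY_{u+k+1:v}$, independent of $\F_{n-1}$, which differs from the original with
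probability at most $\beta(k)$. By H\"older's inequality, using this copy costs at most
$C\tau_n\beta(k)^{1/2-1/\bar p}\le C$ in $\rmL_2$. We can then apply \eqref{eq:fixed}
conditionally on $\F_{n-1}$, and obtain
\[
\norm{D_{u,v}(\theta_{n-1})}{2}\le C\sqrt{\tau_n}\;,\qquad
\norm{\E[D_{u,v}(\theta_{n-1})|\F_{n-1}]}{1}\le C\log(2\tau_n)\;.
\]
Finally, $\log(2\tau_n)/\tau_n\le CT_n^{-1/2}$ because $a>1$.
\end{proof}

The rest of the proof follows the scheme of \cite{boem}. We give it because the
condition on the Monte Carlo error used there is not available with $M_n=1$.

{\em Proof of (i).} Since $\sum_n\tau_n^{-1}<\infty$, $e_n\to0$ almost surely. The set
$\mapS(\Theta)$ is a compact subset of $\Sset$. Hence $\widetilde S_n\in\Sset$ for large
$n$, $\theta_n-\mapR(\theta_{n-1})\to0$, and
\begin{equation}
\label{eq:lyap}
\lyap(\theta_n)-\lyap(\theta_{n-1})=(\lyap\circ\mapR-\lyap)(\theta_{n-1})+o(1)\;.
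\end{equation}
Let $v\notin\lyap(\Staset)$. By compactness, $\lyap\circ\mapR-\lyap$ has a positive lower
bound on $\{|\lyap-v|\le\epsilon\}$ for some $\epsilon>0$. The downward steps of
$\lyap(\theta_n)$ tend to zero, so that this sequence crosses $v$ downwards only finitely
often. Such levels $v$ are dense, and $\lyap(\theta_n)$ converges. By \eqref{eq:lyap},
$(\lyap\circ\mapR-\lyap)(\theta_n)\to0$, and all the limit points of $\theta_n$ are in
$\Staset$.

{\em Proof of (ii).} We work on the event $\{\lim_k\theta_k=\theta_\star\}$, and $\Xi$
denotes an almost surely finite variable. Set $\Gamma\eqdef\nabla\mapG(s_\star)$,
$u_n\eqdef\widetilde S_n-s_\star$ and $u_0\eqdef0$. Then $u_n\to0$ and, for large $n$,
\[
u_n=\mapG(s_\star+u_{n-1})-s_\star+e_n\;.
\]
In a suitable norm, $|\mapG(s_\star+u)-s_\star|\le\varsigma|u|$ near $0$, with
$\varsigma\in(0,1)$. Therefore
\[
|u_n|\le\Xi\,v_n\;,\qquad v_n\eqdef\varsigma^n+\sum_{j=1}^n\varsigma^{n-j}|e_j|\;,\qquad
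\norm{v_n}{2}\le C\tau_n^{-1/2}\;.
\]
Since $\bar\theta$ is Lipschitz near $s_\star$, the first rate follows.

The remainder $r_n\eqdef u_n-\Gamma u_{n-1}-e_n$ satisfies $|r_n|\le\Xi\,v_{n-1}^2$.
Summation by parts gives
\[
(I-\Gamma)\sum_{j=1}^n\tau_ju_j=\sum_{j=1}^n\tau_je_j+\sum_{j=1}^n\tau_jr_j
+\Gamma\Big(\sum_{j=1}^{n-1}(\tau_{j+1}-\tau_j)u_j-\tau_nu_n\Big)\;.
\]
By Lemma~\ref{lem:noise}, the first sum on the right is a martingale of $\rmL_2$-norm at
most $C\sqrt{T_n}$, plus a term of $\rmL_1$-norm at most
$C\sum_{j\le n}\tau_jT_j^{-1/2}\le C\sqrt{T_n}$. The second sum is
$O_{\rmL_1}(n)O_{\mathrm{a.s}}(1)$, and $n\le C\sqrt{T_n}$. The last term is
$O_{\rmL_2}(\sqrt{\tau_n})O_{\mathrm{a.s}}(1)$. The second rate follows, because
$I-\Gamma$ is invertible and $T_n^{-1}\sum_{j\le n}\tau_ju_j\to0$. \qed

\subsection{Proof of Theorem~\ref{th:param:lower}}
Let $\Xset$ be as in Section~\ref{sec:pair} and let $\Yset$ be the space of positive
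continuous functions on $\Xset$. Set
\[
m_\theta(x,x')=1+\theta\side(x')\;,\qquad g_\theta(x,y)=y(x)\;,\qquad S(x,x',y)=\side(x')\;.
\]
Then H\ref{H:mix} holds. The decomposition in H\ref{H:exp} holds with
$\phi(\theta)=\frac12\log(1-\theta^2)$, $\psi(\theta)=\mathrm{artanh}\,\theta$ and
$S_0=\log y(x')$, and $\bar\theta$ is the projection of $\Sset=\Rset$ on $\Theta$. For
i.i.d.\ observations, with $\alpha=\alpha(\bfY_0)$,
\begin{equation}
\label{eq:score}
\mapS(\theta)=\E\left[\frac{\alpha+\theta}{1+\theta\alpha}\right]=\theta+(1-\theta^2)\Psi(\theta)\;,\qquad
\Psi(\theta)\eqdef\E[\varphi_\theta(\alpha)]\;.
\end{equation}

{\em Construction of the law.} For a sample size $t_j$, let $\bar r_j$ and $P_{j,\pm}$ be
the number $r$ and the laws given by Lemma~\ref{lem:pair} with $\tau=t_j$ and
$N=N(t_j)$. By the assumption on $N(T)$, we can choose $t_1<t_2<\dots$ such that
$\sqrt{t_j}\,\bar r_j^{\,q}\ge j2^j$. Set $\delta_j\eqdef2^{-j}\bar r_j^{\,q}$, so that
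$\sum_j\delta_j\le1/48$. Let $P_0$ be the uniform law on the two functions
$1\pm\side/2$. For a sequence of signs $\epsilon=\{\epsilon_j\}_{j\ge1}$, let $\bfY$ be
i.i.d.\ with law
\[
P_\epsilon\eqdef\Big(1-\sum_j\delta_j\Big)P_0+\sum_j\delta_jP_{j,\epsilon_j}\;.
\]
We show that (i) and (ii) hold for every $\epsilon$, and that (iii) holds for some
$\epsilon$.

{\em Proof of (i) and (ii).} By Lemma~\ref{lem:pair}(i), $\E W_0^q\le(3/2)^q+64^q$ and
$\max|\log\bfY_0|$ has moments of all orders. This gives H\ref{H:mom}-$(\infty,q)$ and
H\ref{H:exp}(c). We have $-4\le\Psi'<0$ on $\Theta$. Under $P_0$, the mean of
$\varphi_{\pm1/2}(\alpha)$ is $\mp2/15$, and $|\varphi_\theta|\le2$ in all cases. Hence
$\Psi(-1/2)>0>\Psi(1/2)$, and $\Psi$ has a unique zero $\theta_\star(\epsilon)$, which is
interior. By \eqref{eq:score}, it is the only point of $\Staset$. It is stable, because
\[
0<\E\left[\frac{1-\alpha^2}{(1+\theta_\star\alpha)^2}\right]=\mapS'(\theta_\star)
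=1+(1-\theta_\star^2)\Psi'(\theta_\star)<1\;.
\]
Define
\[
\nu(\rmd y)\eqdef\frac{P_\epsilon(\rmd y)}{\lambda\{(1+\theta_\star\side)y\}}\;,\qquad
f(x)\eqdef\int y(x)\,\nu(\rmd y)\;.
\]
Since $P_\epsilon$ is invariant, $f(x)$ depends only on $\side(x)$. Moreover
$\lambda\{(1+\theta_\star\side)f\}=1$ and $\lambda(\side f)=\Psi(\theta_\star)=0$. Hence
$f=1$, and $g_\theta(x,\cdot)$ is a probability density with respect to $\nu$ for every
$x$. This completes the verification of H\ref{H:exp}. In the HMM with parameter
$\theta_\star$, the states are i.i.d.\ with density $1+\theta_\star\side$. The
observations are thus i.i.d.\ with law
$\lambda\{(1+\theta_\star\side)y\}\nu(\rmd y)=P_\epsilon(\rmd y)$.

{\em Proof of (iii).} By Lemma~\ref{lem:pair}(ii), changing $\epsilon_j$ from $-$ to $+$
increases $\Psi$ by at least $\delta_j/2$ everywhere. Since $|\Psi'|\le4$, it moves
$\theta_\star$ by at least $\delta_j/8$. By Lemma~\ref{lem:pair}(iii), it changes the law
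of $\widehat\theta_{t_j}$ by at most $1/4$ in total variation. Set
\[
p_j(\epsilon)\eqdef\PP_\epsilon\left(|\widehat\theta_{t_j}-\theta_\star(\epsilon)|\ge\delta_j/16\right)\;.
\]
When the signs are independent and uniform, the two point bound shows that the mean of
$p_j(\epsilon)$ is at least $3/8$. By Fatou's lemma applied to $1-p_j$, there is a
sequence $\epsilon$ such that $\limsup_jp_j(\epsilon)\ge3/8$. Since
$\sqrt{t_j}\,\delta_j\ge j$, this proves (iii). \qed

\appendix

\section{Two lemmas on polynomials}
\label{app:poly}
Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. The first lemma uses a kernel
of Jackson type.

\begin{lemma}
\label{lem:Q}
Let $q>0$. For each $L\ge1$, there is a polynomial $Q_L$ of degree at most $L$,
nonnegative and nondecreasing on $[0,1]$, such that $Q_L(1)=1$ and
\[
Q_L(1-u)\le C(L^2u)^{-q}\;,\qquad0<u\le1\;,
\]
where $C$ depends only on $q$. The absolute values of its coefficients add up to at most
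$12^L$.
\end{lemma}

\begin{proof}
Set $k\eqdef\lceil q\rceil+1$ and $d\eqdef\lfloor L/k\rfloor$. If $d=0$, take $Q_L=1$.
Otherwise $d\ge L/(2k)$, and we set
\[
f(u)\eqdef\frac{1-\mathsf T_d(1-2u)}{2d^2u}\;,\qquad
Q_L(1-u)\eqdef\frac{\int_u^1f(v)^k\,\rmd v}{\int_0^1f(v)^k\,\rmd v}\;.
\]
The degree of $Q_L$ is $k(d-1)+1\le L$. If $u=\sin^2\vartheta$, then
$f(u)=\sin^2(d\vartheta)/(d\sin\vartheta)^2$. Hence $0\le f(u)\le1/(d^2u)$ on $(0,1]$, and
$f\ge4/\pi^2$ on $[0,d^{-2}]$. It follows that $Q_L(1-u)\le1\wedge C(d^2u)^{1-k}$, which
gives the first bound.

By Bernstein's inequality, a polynomial of degree at most $L$ bounded by $1$ on $[0,1]$ is
bounded by $(3+\sqrt8)^L\le6^L$ on the ellipse $|z|+|z-1|\le3$. This ellipse contains the
unit disc. By Cauchy's formula, each coefficient is at most $6^L$ in absolute value, and
$(L+1)6^L\le12^L$.
\end{proof}

The second lemma is an explicit form of the moment matching used in \cite{wuyang}.

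\begin{lemma}
\label{lem:moments}
Let $L\ge1$ and $r>0$. There exist $r_0,\dots,r_L\in[r,4L^2r]$ and real numbers
$\pi_0,\dots,\pi_L$ such that
\[
\sum_i|\pi_i|=1\;,\qquad\sum_i\pi_i\ge\frac13\;,\qquad\sum_i\pi_ir_i^k=0\quad(1\le k\le L)\;.
\]
\end{lemma}

\begin{proof}
Let $\widetilde{\mathsf T}$ be $\mathsf T_L$ transported to $[r,4L^2r]$ by an affine map,
and let $r_0<\dots<r_L$ be the points where it takes the values $\pm1$. Let $c_i$ be the
value at $0$ of the $i$-th Lagrange polynomial of these nodes. Then $\sum_ic_i=1$ and
$\sum_ic_ir_i^k=0$ for $1\le k\le L$. The signs of the $c_i$ alternate, as do those of the
$\widetilde{\mathsf T}(r_i)$. Therefore
\[
\sum_i|c_i|=|\widetilde{\mathsf T}(0)|=\mathsf T_L\left(\frac{4L^2+1}{4L^2-1}\right)
\le\left(\frac{2L+1}{2L-1}\right)^L\le3\;,
\]
where we used $\mathsf T_L(x)\le(x+\sqrt{x^2-1})^L$ for $x\ge1$. Take
$\pi_i\eqdef c_i/\sum_j|c_j|$.
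\end{proof}

\end{document}
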